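# A short proof of the generic error bound for physics-informed neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Ryck and Mishra showed that tanh networks which approximate the solution of a PDE at fixed times can be assembled into one space-time network with small error and small physics-informed loss. We give a short, self-contained proof. The approximant is a weighted sum of the fixed-time networks, with explicit weights that reproduce polynomials exactly. A single identity then controls the error and all its time derivatives. For $M$ time cells and an equation of order $k$ in time, the argument also removes the logarithm from the original bound and lowers its factor $M^{2k}$ to $M^k$. One constant in the printed statement must be taken to control higher spatial derivatives, as it does in the original proof. We show by an example that this is necessary.

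## 1 Introduction

Neural networks have become a common ansatz for the solutions of partial differential equations (PDEs), especially in high dimension. A *physics-informed neural network* (PINN) [18] is a network in space and time that is trained to make the residual of the equation small. A first question for the theory is whether a network of moderate size with a small residual exists at all.

Many approximation results that avoid the curse of dimensionality concern the solution at one fixed time and say nothing about derivatives. The main theorem of De Ryck and Mishra [9, Theorem 3.5] converts such results into bounds on the PINN loss, and their results on PINNs for high-dimensional parabolic equations rest on it. Its proof builds local Taylor polynomials from finite differences in time and glues them with steep tanh bumps. It then emulates monomials and products by subnetworks and tracks the resulting errors with the Faà di Bruno formula. The gluing argument and the emulation lemmas are taken from [7].

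We prove the theorem without these estimates. The observation is that the bumps need not resemble indicator functions. Differences of neighbouring sigmoids sum to exactly one, whatever their slope, and their exponential tails dominate every polynomial. Multiplying them by local Lagrange polynomials therefore gives well-localized weights that reproduce polynomials exactly. One Taylor expansion, at the point where the error is evaluated, then gives the estimate.

Section 3 states the result, Section 4 derives the resulting network sizes, and Section 5 discusses earlier work. Complete proofs are in the supplementary material (**SM**). No result of [7] or [9] is used in them.

## 2 Preliminaries

### 2.1 Setting

Let $T>0$, let $D\subset\mathbb R^d$ be compact with Lebesgue measure $|D|$, and put $\Omega=[0,T]\times D$. We consider a solution $u:\Omega\to\mathbb R$ of

$$\mathcal L(u)=0,\qquad u(0,\cdot)=u_0, \tag{2.1}$$

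where $\mathcal L$ is a possibly nonlinear differential operator. We write $u(t)=u(t,\cdot)$ and $\mathbb N=\{1,2,\dots\}$.

The space $C^{(s,r)}(\Omega)$ consists of the functions with continuous derivatives $\partial_t^aD_x^\alpha u$ for all $a\le s$ and $|\alpha|\le r$. Its norm is the largest supremum norm of these derivatives. Throughout, $q\in\{2,\infty\}$ is fixed, and for functions on $D$ we set

$$\|g\|_n=\max_{|\alpha|\le n}\|D^\alpha g\|_{L^q(D)}\le\|g\|_{W^{n,q}(D)} .$$

The boundary $\partial\Omega$ carries the $d$-dimensional Hausdorff measure.

### 2.2 Neural networks for PDEs

**Neural networks.** Let $\sigma=\tanh$. A network of *depth* $L$ is a map $\mathcal A_L\circ\sigma\circ\cdots\circ\sigma\circ\mathcal A_1$, where the $\mathcal A_l$ are affine and $\sigma$ acts componentwise. Its *width* is the largest dimension of a layer. Networks of equal depth can be run in parallel and summed, and their hidden widths then add. Composition with a network of depth two raises the depth by one, since adjacent affine maps merge.

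**PINNs.** As in [9], we measure the physics-informed loss of a network $v$ by $\|\mathcal L(v)\|_{L^2(\Omega)}+\|v-u\|_{L^2(\partial\Omega)}$. The second term accounts for the initial and boundary values.

## 3 General results

We work under the three hypotheses of [9, Theorem 3.5]. The first provides the fixed-time networks.

**Assumption 3.1.** For every $\varepsilon>0$ there are tanh networks $\mathcal U^\varepsilon(t):D\to\mathbb R$, $t\in[0,T]$, and constants $C^B_{\varepsilon,n}>0$ such that for all $t$ and $n$,

$$\|\mathcal U^\varepsilon(t)-u(t)\|_{L^q(D)}\le\varepsilon,\qquad \|\mathcal U^\varepsilon(t)\|_{W^{n,q}(D)}\le C^B_{\varepsilon,n}.$$

The superscript $B$, kept from [9], refers to a bound on the data of the equation. Only the value $n=r$ will be used. We write $\operatorname{depth}(\mathcal U^\varepsilon)$ and $\operatorname{width}(\mathcal U^\varepsilon)$ for the largest depth and width of these networks.

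The other two hypotheses are needed only for the PINN loss.

**Assumption 3.2.** For some $0<\rho\le\min\{1,T/2\}$, the set $D$ is a union of closed axis-parallel cubes of side $2\rho$. The cubes may overlap and may be infinite in number.

This follows from [9, Assumption 3.3], because the cube $x+\varepsilon_P(v_P+[-1,1]^d)$ required there contains $x$, and there are only finitely many $\varepsilon_P$.

**Assumption 3.3.** There are $k,\ell\in\mathbb N$ and $C_{\mathcal L}>0$, independent of $d$, such that every tanh network $v$ satisfies

$$\|\mathcal L(v)\|_{L^q(\Omega)}\le C_{\mathcal L}\operatorname{poly}(d)\sum_{a\le k,\ |\alpha|\le\ell}\|\partial_t^aD_x^\alpha(v-u)\|_{L^q(\Omega)} .$$

For $u\in C^{(s,r)}(\Omega)$ it is understood that $k\le s$ and $\ell\le r$, so that the right-hand side is defined.

**Theorem 3.4.** *Let $s,r\in\mathbb N$, let $u\in C^{(s,r)}(\Omega)$ solve (2.1), and suppose that Assumption 3.1 holds. For all $M\in\mathbb N$ and $\varepsilon>0$ there is a tanh network $u_\theta:\Omega\to\mathbb R$ with*

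$$\operatorname{depth}(u_\theta)\le\max\{\operatorname{depth}(\mathcal U^\varepsilon),2\}+1,\qquad \operatorname{width}(u_\theta)\le s2^{s+1}M\operatorname{width}(\mathcal U^\varepsilon) \tag{3.1}$$

*and*

$$\|u_\theta-u\|_{L^q(\Omega)}\le C\big(\|u\|_{C^{(s,0)}}M^{-s}+\varepsilon\big). \tag{3.2}$$

*If Assumptions 3.2 and 3.3 also hold, then the same network satisfies, for every $h>0$,*

$$\begin{aligned}&\|\mathcal L(u_\theta)\|_{L^2(\Omega)}+\|u_\theta-u\|_{L^2(\partial\Omega)}\\&\qquad\le C\operatorname{poly}(d)\Big(\|u\|_{C^{(s,\ell)}}M^{k-s}+M^k\big(\varepsilon h^{-\ell}+Kh^{r-\ell}\big)\Big),\end{aligned} \tag{3.3}$$

*where $K=C^B_{\varepsilon,r}+\|u\|_{C^{(0,r)}}$. The constant $C$ depends only on $s,r,T,|D|$ and, in (3.3), on $\rho$ and $C_{\mathcal L}$.*

*Outline of the proof.* The full proof is in **SM** B.1 and B.2. We take $sM$ equally spaced times $t_j$ and set

$$w(t,x)=\sum_j\psi_j(t)\,\mathcal U^\varepsilon(t_j)(x),$$

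where $\psi_j$ is a difference of two sigmoids times a Lagrange polynomial. These weights reproduce polynomials of degree less than $s$. If $p$ is the Taylor polynomial of $u$ in time at $t$, of degree $s-1$, it follows that

$$\partial_t^a(w-u)(t)=\sum_j\psi_j^{(a)}(t)\big[\mathcal U^\varepsilon(t_j)-p(t_j)\big]\qquad(a<s).$$

The bracket has size $O(\varepsilon+|t-t_j|^s)$ and the weight has size $O(M^ae^{-M|t-t_j|/T})$. The sum is therefore $O(M^a(\varepsilon+M^{-s}))$. Spatial derivatives act only on the bracket. Finally, each term of $w$ is a product of $s+1$ networks, which one more layer computes to any accuracy.

**Remark 3.5 (Comparison with the printed statement).** The bound (3.2) is that of [9, Theorem 3.5], where the dependence of $C$ on the domain is left implicit. The bounds (3.1) make its size estimates explicit. In place of (3.3), the printed bound is

$$C\operatorname{poly}(d)\ln^k(M)\Big(\|u\|_{C^{(s,\ell)}}M^{k-s}+M^{2k}\big(\varepsilon h^{-\ell}+C^B_{\varepsilon,\ell}h^{r-\ell}\big)\Big). \tag{3.4}$$

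This vanishes at $M=1$ and is to be read for $M\ge2$.

The number $K$ is an admissible value of $C^B_{\varepsilon,\ell}$ in Assumption 3.1, and with this value (3.3) implies (3.4). The proof in [9] likewise needs the $r$-th spatial derivatives of both $u$ and $\mathcal U^\varepsilon$ at this place; see [9, Lemma B.1]. If $C^B_{\varepsilon,\ell}$ bounds only the derivatives of order at most $\ell$, then (3.4) is false for a constant $C$ independent of $u$ (**SM** B.3).

## 4 Applications

The smaller power of $M$ in (3.3) lowers the cost of passing from fixed-time networks to PINNs in high dimension.

**Corollary 4.1.** *For each $d$, let all hypotheses of Theorem 3.4 hold with $D=[0,1]^d$ and fixed $T$, $s>k$ and $r>\ell$. Suppose that for some $\gamma>0$ and all $\varepsilon\le1$,*

$$\|u\|_{C^{(s,\ell)}}+K\le\operatorname{poly}(d),\qquad\operatorname{width}(\mathcal U^\varepsilon)\le\operatorname{poly}(d)\,\varepsilon^{-\gamma}.$$

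*Then for every $\eta\in(0,1)$ there is a tanh network with PINN loss at most $\eta$ and width at most*

$$\operatorname{poly}(d)\,\eta^{-\gamma\frac{r}{r-\ell}\frac{s}{s-k}-\frac1{s-k}} .$$

*Proof.* Put $\varepsilon=M^{-sr/(r-\ell)}$ and $h=\varepsilon^{1/r}$. The right-hand side of (3.3) is then at most $\operatorname{poly}(d)M^{k-s}$. Choose $M=\lceil(\operatorname{poly}(d)/\eta)^{1/(s-k)}\rceil$ and use (3.1). ∎

The parabolic equations in [9, Section 4.1] have $k=1$ and $\ell=2$. For these values the exponent above contains the factor $s/(s-1)$, whereas (3.4) leads to $(s+1)/(s-1)$.

## 5 Related work and discussion

The closest work is [9], whose proof of the theorem is the only one we know. From it we keep the plan of combining polynomials in time, whose coefficients are fixed-time networks, by means of tanh bumps. The telescoping form of the bumps appears in [7]; see [12] for related approximate partitions of unity. In these papers the bumps are steepened until distant cells contribute less than a prescribed tolerance, and near and distant cells are estimated separately.

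Here the slope stays fixed on the scale of a cell. The identity (B.4) replaces both the finite difference estimate [9, Lemma B.3] and the gluing theorem [9, Theorem B.5], whose proof refers to that of [7, Theorem 5.1]. In [9] each of these two steps multiplies the fixed-time error by $M^k$, whereas (B.4) does so once. Our network also depends smoothly on a single parameter, which makes the monomial networks and the composition estimates [9, Lemmas A.3 and B.2] unnecessary.

The individual tools are known.

- Error bounds by polynomial reproduction and Taylor expansion at the evaluation point are standard in scattered data approximation [20, Chapter 3]. A version for exponentially decaying weights is in [4, Theorems 3.1 and 3.2].
- Sigmoidal partitions of unity of fixed slope underlie the neural network operators of [5, 6]. Operators of this kind are combined with Lagrange polynomials in [19], and local interpolants are blended with rational weights in [11].
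- The product network with $2^n$ neurons is a variant of that in [15]. Obtaining polynomials from difference quotients in the weights is older; see [17].
- Lemma A.2 is the classical inequality for intermediate derivatives [1, Chapter 5], and Lemma A.3 is the trace inequality that [9] quotes. We prove both in order to track their dependence on $d$.

Space-time networks for Kolmogorov equations are constructed in [13] with error bounds in $L^p$, and in [8] with bounds on the residual. Sobolev rates without logarithms for shallow tanh networks are obtained in [3, 14]. Those rates deteriorate with the dimension, and the constructions do not start from fixed-time networks.

Like the original theorem, Theorem 3.4 gives no bound on the size of the network parameters. The results of [9] on operator learning and generalization are separate statements, and we have not reproved them.

# Supplementary material

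## A Standard preliminaries

### A.1 Products

For $n\in\mathbb N$ choose $c\in\mathbb R$ with $\sigma^{(n)}(c)\ne0$. This is possible because $\sigma$ is not a polynomial. For $\delta\neq0$ define a network with one hidden layer of $2^n$ neurons by

$$\Pi^n_\delta(z)=\frac1{\delta^n\sigma^{(n)}(c)}\sum_{\omega\in\{0,1\}^n}(-1)^{n-|\omega|}\,\sigma(c+\delta\,\omega\cdot z),\qquad z\in\mathbb R^n,$$

where $|\omega|=\sum_i\omega_i$.

**Lemma A.1.** *The map $(\delta,z)\mapsto\Pi_\delta^n(z)$ extends to a $C^\infty$ function on $\mathbb R^{1+n}$ with $\Pi_0^n(z)=z_1\cdots z_n$.*

*Proof.* The fundamental theorem of calculus, applied in each $\lambda_i$, gives

$$\Pi^n_\delta(z)=z_1\cdots z_n\int_{[0,1]^n}\frac{\sigma^{(n)}(c+\delta\,\lambda\cdot z)}{\sigma^{(n)}(c)}\,d\lambda .$$

The right-hand side is the required extension. ∎

### A.2 Intermediate derivatives

**Lemma A.2.** *Under Assumption 3.2, every $g\in C^r(D)$ satisfies*

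$$\|g\|_n\le C(r,\rho)\,\|g\|_0^{1-n/r}\|g\|_r^{n/r}\qquad(0\le n\le r).$$

*Proof.* Fix a coordinate $i$. Let $D^+$ and $D^-$ be the unions of the lower and of the upper closed halves, in direction $e_i$, of all axis-parallel cubes of side $2\rho$ in $D$. These compact sets cover $D$. For $f\in C^2(D)$, $x\in D^\pm$ and $0<\eta\le\rho$, Taylor's formula reads

$$\pm\eta\,\partial_if(x)=f(x\pm\eta e_i)-f(x)-\int_0^\eta(\eta-\lambda)\,\partial_i^2f(x\pm\lambda e_i)\,d\lambda .$$

Taking $L^q(D^\pm)$ norms and adding gives $\|\partial_if\|_0\le4\eta^{-1}\|f\|_0+\eta\|\partial_i^2f\|_0$. Apply this to the derivatives of $g$. Since $\eta\le1$, we obtain

$$\|g\|_n\le4\eta^{-1}\|g\|_{n-1}+\eta\|g\|_{n+1}\qquad(0<n<r).$$

For $g\ne0$ the choice $\eta=\rho(\|g\|_{n-1}/\|g\|_{n+1})^{1/2}\le\rho$ yields $\|g\|_n\le(5/\rho)(\|g\|_{n-1}\|g\|_{n+1})^{1/2}$. Thus the sequence $(5/\rho)^{n^2}\|g\|_n$, $0\le n\le r$, is log-convex, and the claim follows. ∎

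### A.3 Traces

The next inequality is used without proof in [9]. For a box it takes one line. The second half of the proof serves only to cover every domain allowed by Assumption 3.2.

**Lemma A.3.** *Under Assumption 3.2, every $g\in C^1(\Omega)$ satisfies*

$$\|g\|^2_{L^2(\partial\Omega)}\le(d+1)(\rho^{-1}+4)\max_{a+|\alpha|\le1}\|\partial_t^aD_x^\alpha g\|^2_{L^2(\Omega)}.$$

*Proof.* The set $\Omega\subset\mathbb R^{d+1}$ is also a union of axis-parallel cubes of side $2\rho$. If $z$ is an endpoint of a segment $I$ that crosses one of them in direction $e_i$, then

$$g(z)^2\le\int_I\Big(\frac{g^2}{2\rho}+2|g\,\partial_ig|\Big). \tag{A.1}$$

For a box, integrating (A.1) over the faces proves the lemma.

In general, sort the cubes into finitely many families whose centres lie within $\rho/2$ of one another. The union of each family is star-shaped with respect to a ball, so it has a Lipschitz boundary [16, §1.1.8]. Hence $\partial\Omega$ is rectifiable and has finite measure. It therefore has an approximate tangent plane, with unit normal $\nu$, at almost every point [2, Theorem 2.83]. Let $\Gamma_i$ be the set of such points with $\nu_i\ne0$.

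Suppose that one of the cubes $Q$ contains $z\in\Gamma_i$. The interior of $Q$ is convex and misses $\partial\Omega$, so it misses the tangent plane at $z$. Thus $Q$ lies on one side of that plane, and $z$ is an endpoint of $Q\cap(z+\mathbb Re_i)$. Consequently each $z\in\Gamma_i$ is an endpoint of a segment as in (A.1) whose interior contains no point of $\Gamma_i$. On any line, the interiors of these segments overlap at most twice. The area formula [2, Theorem 2.91] for the projection along $e_i$ gives

$$\int_{\partial\Omega}g^2|\nu_i|=\int_{e_i^\perp}\ \sum_{z\in\Gamma_i\cap(\xi+\mathbb Re_i)}g(z)^2\,d\xi\le2\int_\Omega\Big(\frac{g^2}{2\rho}+2|g\,\partial_ig|\Big).$$

Sum over $i$, and use $\sum_i|\nu_i|\ge1$ and the Cauchy–Schwarz inequality. ∎

## B Additional material for Section 3

### B.1 The weights

Let $\tau=T/M$ and $t_j=j\tau/s$ for $0\le j<sM$. For $0\le m<M$, the nodes in the cell $[m\tau,(m+1)\tau)$ are those with index in $J_m=\{sm,\dots,sm+s-1\}$. Put

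$$H_0=1,\qquad H_M=0,\qquad H_m(t)=\tfrac12\big(1+\sigma(t/\tau-m)\big)\quad(0<m<M),$$

and define

$$\psi_j(t)=\big(H_m(t)-H_{m+1}(t)\big)\prod_{i\in J_m\setminus\{j\}}\frac{t-t_i}{t_j-t_i}\qquad(j\in J_m). \tag{B.1}$$

**Lemma B.1.** *For every polynomial $p$ of degree less than $s$,*

$$\sum_j\psi_j(t)\,p(t_j)=p(t). \tag{B.2}$$

*Moreover, for $t\in[0,T]$ and integers $0\le a,b\le s$,*

$$\sum_j|\psi_j^{(a)}(t)|\,|t-t_j|^b\le C(s)\,\tau^{b-a}. \tag{B.3}$$

*Proof.* By Lagrange's formula, the terms of (B.2) with $j\in J_m$ sum to $(H_m-H_{m+1})p$. The sum over $m$ telescopes to $p$.

For (B.3), use the variable $y=t/\tau\in[0,M]$. All implied constants depend only on $s$. We have $1-|\sigma(z)|\le2e^{-2|z|}$, and every derivative of $\sigma$ is $1-\sigma^2$ times a polynomial in $\sigma$. Hence $H_m$ for $y<m$, and $H_m-1$ for $y>m$, are $O(e^{-2|y-m|})$, together with their first $s$ derivatives in $y$. This also holds for $m=0$ and $m=M$, because $y\in[0,M]$.

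Outside $[m,m+1]$ the constants cancel in $H_m-H_{m+1}$, and inside this interval the derivatives are bounded. So this difference and its first $s$ derivatives in $y$ are $O(e^{-2|y-m|})$ on all of $[0,M]$.

Each of the other $s-1$ factors in (B.1) equals $(sy-i)/(j-i)$. It has modulus at most $s(1+|y-m|)$ and slope of modulus at most $s$. Also $|t-t_j|\le\tau(1+|y-m|)$ for $j\in J_m$. By the product rule, the left-hand side of (B.3) is at most

$$C(s)\,\tau^{b-a}\sum_{m\in\mathbb Z}(1+|y-m|)^{2s}e^{-2|y-m|}.$$

This series is bounded uniformly in $y$. ∎

### B.2 Proof of Theorem 3.4

Write $U_j=\mathcal U^\varepsilon(t_j)$ and $\varepsilon_n=\varepsilon^{1-n/r}K^{n/r}>0$ for $0\le n\le r$.

**Step 1: construction.** Define

$$w(t,x)=\sum_{j=0}^{sM-1}\psi_j(t)\,U_j(x).$$

By (B.1), each term is a product of $s+1$ networks, namely $U_j$, the difference $H_m-H_{m+1}$, and $s-1$ affine functions. Bring each of them to the depth $L=\max\{\operatorname{depth}(\mathcal U^\varepsilon),2\}$ by applying $\Pi^1_\delta$ to its output as often as needed. Feed the $s+1$ outputs into $\Pi^{s+1}_\delta$ and sum over $j$. For $\delta\ne0$ the result is a tanh network $w_\delta$.

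By Lemma A.1, $w_\delta(t,x)$ extends to a $C^\infty$ function of $(\delta,t,x)\in\mathbb R^{d+2}$ with $w_0=w$. Since $\Omega$ is compact, each derivative of $w_\delta$ in $(t,x)$ converges uniformly on $\Omega$ to that of $w$ as $\delta\to0$. We set $u_\theta=w_\delta$, with $\delta\ne0$ so small that

$$\|\partial_t^a(u_\theta-w)(t)\|_n\le\varepsilon_n\qquad\text{for all }t\in[0,T],\ a\le s,\ n\le r.$$

**Step 2: error estimate.** Fix $t\in[0,T]$ and $0\le a\le s$, and let

$$p(t',x)=\sum_{i<s}\partial_t^iu(t,x)\,\frac{(t'-t)^i}{i!}.$$

Apply (B.2) to $p(\cdot,x)$, differentiate $a$ times, and evaluate at $t$. This shows that $\sum_j\psi_j^{(a)}(t)p(t_j)$ equals $\partial_t^au(t)$ if $a<s$, and vanishes if $a=s$. Therefore

$$\partial_t^a(w-u)(t)=\sum_j\psi_j^{(a)}(t)\Big[\big(U_j-u(t_j)\big)+\big(u(t_j)-p(t_j)\big)\Big]-\mathbf 1_{\{a=s\}}\,\partial_t^su(t). \tag{B.4}$$

Let $n=0$, or let $0\le n\le r$ if Assumption 3.2 holds. Then

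$$\|U_j-u(t_j)\|_n\le C\varepsilon_n,\qquad\|u(t_j)-p(t_j)\|_n\le C\|u\|_{C^{(s,n)}}|t-t_j|^s .$$

For $n=0$ the first bound is Assumption 3.1. For $n>0$ it follows from Lemma A.2, since $\|U_j-u(t_j)\|_r\le CK$. The second bound is Taylor's theorem for $D_x^\alpha u(\cdot,x)$, $|\alpha|\le n$.

Insert both bounds into (B.4), and use (B.3) with $b=0$ and $b=s$. The last term of (B.4) has norm at most $C\|u\|_{C^{(s,n)}}$ and occurs only when $M^{a-s}=1$. Adding the error from Step 1, we obtain

$$\sup_{t\in[0,T]}\|\partial_t^a(u_\theta-u)(t)\|_n\le CM^a\big(\|u\|_{C^{(s,n)}}M^{-s}+\varepsilon_n\big). \tag{B.5}$$

The case $a=n=0$ gives (3.2).

For (3.3), apply (B.5) with $a\le k$ and $n=\ell$. A weighted geometric mean of two numbers is at most their sum, so for every $h>0$,

$$\varepsilon_\ell=(\varepsilon h^{-\ell})^{1-\ell/r}(Kh^{r-\ell})^{\ell/r}\le\varepsilon h^{-\ell}+Kh^{r-\ell}.$$

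The sum in Assumption 3.3 has $(k+1)\binom{d+\ell}{\ell}=\operatorname{poly}(d)$ terms, and $\|\cdot\|_{L^2(\Omega)}\le C\|\cdot\|_{L^q(\Omega)}$. This bounds the residual as claimed. Since $k,\ell\ge1$, the same estimates cover $u_\theta-u$ and all its first derivatives, so Lemma A.3 bounds the boundary term.

**Step 3: size estimate.** The depth of $u_\theta$ is $L+1$. Let $W=\operatorname{width}(\mathcal U^\varepsilon)$. Each of the $sM$ terms uses $2^{s+1}$ neurons in the last hidden layer and at most $W+2+(s-1)\le2^{s+1}W$ in each earlier one. The input dimension is $d+1\le2W$. This proves (3.1). ∎

### B.3 On the constant in the printed bound

This section justifies the last sentence of Remark 3.5. It is not used in the proof of the theorem.

Take $d=T=1$, $D=[0,1]$, $q=\infty$, $s=r=2$ and $k=\ell=1$. For $N\in\mathbb N$ let

$$\mathcal L(v)=\partial_tv+\partial_xv-\cos(2\pi Nx),\qquad u(t,x)=\frac{\sin(2\pi Nx)}{2\pi N}.$$

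Assumptions 3.2 and 3.3 hold with constants independent of $N$, and $\|u\|_{C^{(2,1)}}=1$. For $\varepsilon\ge1/N$ take $\mathcal U^\varepsilon=0$. For smaller $\varepsilon$ take any tanh network within $\varepsilon$ of $u(0)$ in $C^1(D)$. Such a network exists by the Weierstrass theorem and Lemma A.1. Then $C^B_{\varepsilon,1}=2$ is admissible for all $\varepsilon$ and $N$.

With $\varepsilon=1/N$ and $h=N^{-1/2}$, the bound (3.4) becomes

$$C\ln(M)\big(M^{-1}+3M^2N^{-1/2}\big).$$

If $C$ is independent of $N$, we can fix $M$ so that this is at most $1/4$ for all large $N$. There would then be networks $v_N$ of bounded depth and width with $\|\mathcal L(v_N)\|_{L^2(\Omega)}\le1/4$.

For a fixed architecture, $(\partial_t+\partial_x)v$ is built from $t$, $x$ and the parameters by arithmetic operations and exponentials. The real exponential field is o-minimal [21]. In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of boundary points [10, Chapter 3]. Hence the set $\{x:(\partial_t+\partial_x)v_N(t,x)>0\}$ has at most $R$ boundary points, with $R$ independent of $t$ and $N$.

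For each $t$, the function $(\partial_t+\partial_x)v_N(t,\cdot)$ is therefore positive throughout, or nonpositive throughout, on at least $N-R$ of the $N$ intervals $(i/N,(i+1)/N)$. On half of each such interval the cosine has the opposite sign, so the squared residual integrates to at least $1/(4N)$ there. It follows that

$$\|\mathcal L(v_N)\|_{L^2(\Omega)}^2\ge\tfrac14\big(1-R/N\big),$$

which exceeds $1/16$ for large $N$. This is a contradiction. ∎
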